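# The Value of Clean Samples in Differential Entropy Estimation under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $T=S+Z$, where $S$ has an unknown law on $[-1,1]^d$ and $Z\sim\mathcal N(0,\sigma^2\mathrm I_d)$ is independent. The entropy $h(T)$ can be estimated from clean samples of $S$ or from noisy samples of $T$. Goldfeld, Greenewald, Niles-Weed and Polyanskiy asked whether clean samples help. We answer this question at the exponential scale. Fix $\sigma$. If the accuracy $\eta$ is a small constant or is subexponentially small, both sample complexities equal $e^{d\mathsf C(\sigma)+o(d)}$, where $\mathsf C(\sigma)$ is the capacity of the amplitude-constrained Gaussian channel. If $\eta=e^{-Ed}$, with $E$ below a positive threshold, the noisy sample complexity exceeds the clean one by exactly the factor $1/\eta$, up to $e^{o(d)}$. When $\sigma\to\infty$ with $\log d=o(d/\sigma^2)$, we obtain both exponents in closed form for all accuracies with $\log(1/\eta)$ proportional to $d/\sigma^2$. The factor is then $\min\{1/\eta,e^{d/\sigma^2}\}$ to leading exponential order. The noisy-sample bounds are attained by the code length of a recursive mixture predictor, which does not need to know $\sigma$. The converse rests on a moment-matching argument for mixture components that overlap and cannot be decoded.**

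## I. Introduction

Differential entropy is usually estimated from independent and identically distributed (i.i.d.) samples of the variable in question. In a noisy deep neural network (DNN), more is available. A hidden layer has the form $T=S+Z$, where $Z$ is injected Gaussian noise, and the activation $S$ can be recorded before the noise is added [1], [2]. One may therefore work with *clean* samples of $S\sim P$ or with *noisy* samples of $T$.

For clean samples, Goldfeld, Greenewald, Polyanskiy and Wu [1] proposed the sample propagation estimator $\hat h_{\mathsf{SP}}=h(\hat P_n*\varphi)$. Here $\hat P_n$ is the empirical measure and $\varphi$ is the noise density. They bounded its risk over distributions on $[-1,1]^d$, and the bound was later improved to $c^d/\sqrt n$ [3]. A coding argument shows that accuracy $\eta$ requires $\Omega(2^{\gamma(\sigma)d}/(\eta d))$ samples for some $\gamma(\sigma)>0$ [3]. The exponential bases in these bounds do not match. Better guarantees are known when $P$ is nearly low-dimensional [4].

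For noisy samples, one can use kernel methods [5], weighted nearest neighbors [6], or the nonparametric maximum likelihood estimator [7]. These analyses focus on the dependence on $n$. The related problem of estimating the mixture density is studied in [8], [9], and channel capacity is known to govern the recovery of randomly placed mixture centers [10].

The good performance of $\hat h_{\mathsf{SP}}$ was attributed in [1] to its use of the additive structure and of the clean samples. Whether clean samples improve on noisy ones is posed as a question in [3]. To our knowledge, no previous lower bound separates the two models, and no noisy-sample estimator was known to attain the optimal growth in $d$.

We show that both models are governed by the exponential moments of the information density between $S$ and $T$. Let $n_{\rm cl}(\eta)$ and $n_{\rm no}(\eta)$ be the clean and noisy sample complexities. For fixed $\sigma$ and $\eta=e^{-Ed}$, with $E>0$ sufficiently small, we prove

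$$n_{\rm no}(\eta)=\frac{n_{\rm cl}(\eta)}{\eta}\,e^{o(d)}. \tag{1}$$

At small constant accuracy, the two exponents coincide and equal the channel capacity. In the high-noise limit we determine both exponents for all accuracies on the natural exponential scale.

The estimator is built from Newton's predictive recursion [11], known in online learning as Soft-Bayes [12]. For the converse we use priors with matching moments, as in discrete entropy estimation [13], [14]. The reduction to that problem in [3] needs a decodable codebook. The distributions responsible for (1) are codebooks *above* capacity, and each codeword is sampled exponentially many times. We handle them by changing one weight at a time and showing that all the resulting entropy changes have the same sign.

**Notations:** Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $D$ is relative entropy and $\mathsf{TV}$ is total variation. We write $\varphi_x(y)=\varphi(y-x)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $\kappa\triangleq 2+d+d/\sigma^2$.

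## II. Results for Entropy Estimation from Clean and Noisy Samples

### A. Preliminary Definitions

Let $\mathcal K\subseteq[-1,1]^d$ be compact and nonempty, and let $\mathcal F$ be the set of distributions on $\mathcal K$. For $P\in\mathcal F$, write $q=P*\varphi$. The two minimax risks, with $\sigma$ known, are

$$\mathcal R_{\rm cl}(n)\triangleq\inf_{\hat h}\sup_{P\in\mathcal F}\mathbb E|\hat h(S^n)-h(q)|,\qquad \mathcal R_{\rm no}(n)\triangleq\inf_{\hat h}\sup_{P\in\mathcal F}\mathbb E|\hat h(T^n)-h(q)|.$$

The sample complexities $n_{\rm cl}(\eta)$ and $n_{\rm no}(\eta)$ are the smallest $n$ for which the respective risk is at most $\eta$. Noise can be added to clean samples, so $n_{\rm cl}\le n_{\rm no}$.

Set $\ell(x,y)=\varphi_x(y)/q(y)$. Inside probabilities and expectations, $\ell$ stands for $\ell(S,T)$. For $0<\lambda\le1$, define

$$A_P(\lambda|x)\triangleq\mathbb E[\ell^\lambda\mid S=x],\qquad A_P(\lambda)\triangleq\mathbb E\,\ell^\lambda,\qquad A(\lambda)\triangleq\sup_{P\in\mathcal F}A_P(\lambda).$$

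All three are at least $1$ by Jensen's inequality.

### B. Absolute-Error Risk Bounds

Let $n\ge2$. A *dictionary* is a set $\mathcal D$ of $N$ positive densities that contains, for every $x\in\mathcal K$, an element $\psi_x$ with

$$\int\varphi_x\,\big|\log(\varphi_x/\psi_x)\big|\le 1/n. \tag{2}$$

Gaussian densities with centers on a grid of mesh $c\sigma/(nd)$ form a dictionary with $\log N\le Cd\log(\kappa n)$. The same size bound holds if we only know that $\sigma\in[1/n,n]$. In that case, include all scales on a geometric grid of ratio $1+c/(nd)$.

For each $M\in\{2,\dots,n\}$, start from the uniform distribution $\pi_1$ on $\mathcal D$ and set

$$q_t=\sum_{\psi\in\mathcal D}\pi_t(\psi)\psi,\qquad \pi_{t+1}(\psi)=\pi_t(\psi)\Big(1-\frac1M+\frac1M\frac{\psi(T_t)}{q_t(T_t)}\Big).$$

With $\tilde q_{t,M}=(1-1/n)q_t+q_1/n$, our estimator is

$$\hat h_{\mathsf{PR}}\triangleq-\frac1n\log m(T^n),\qquad m(T^n)\triangleq\frac1{n-1}\sum_{M=2}^n\prod_{t=1}^n\tilde q_{t,M}(T_t).$$

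**Theorem 1 (Risk Bounds)** *For every $P\in\mathcal F$, $n\ge2$, $\lambda\in(0,1]$ and dictionary of size $N$,*

$$\mathbb E|\hat h_{\mathsf{PR}}-h(q)|\le C\big(\kappa+\log(nN)\big)\left(\frac{A_P(\lambda)}{n^\lambda}\right)^{\frac1{1+\lambda}}, \tag{3}$$

$$\mathbb E|\hat h_{\mathsf{SP}}-h(q)|\le\frac{A_P(\lambda)}{\lambda n^\lambda}+\frac{C\kappa}{\sqrt n}. \tag{4}$$

Bound (4) comes from a standard channel resolvability calculation [15]. For $\lambda=1$, the rate in (3) is essentially the density estimation rate of Li and Barron [8]. Values $\lambda<1$ are needed to reach capacity. Both bounds are sharp in the following sense.

**Theorem 2 (Sharpness for Every Support Set)** *There is an absolute constant $C_0$ such that the following holds for all $d$, $\sigma$, $\mathcal K$ and $\lambda\in(0,1]$. If $A(\lambda)\ge C_0\kappa^8$, then there are $n_1,n_2\in[2,e^{26\kappa}]$ with*

$$\mathcal R_{\rm cl}(n_1)\ge\frac{c}{\kappa^7}\,\frac{A(\lambda)}{n_1^\lambda},\qquad \mathcal R_{\rm no}(n_2)\ge\frac{c}{\kappa^7}\left(\frac{A(\lambda)}{n_2^\lambda}\right)^{\frac1{1+\lambda}}.$$

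**Remark 1 (The Constant in the Root-$n$ Rate)** Consider risk bounds of the form $B/\sqrt n$ that hold for all $n$. Up to powers of $\kappa$ and $\log n$, and under the hypothesis of Theorem 2, the best $B$ is $A(1/2)$ for clean samples and $\sqrt{A(1)}$ for noisy samples.

### C. Sample Complexity Exponents

From now on the results concern $\mathcal K=[-1,1]^d$, the class considered in [1]. Let $\mathsf C(\sigma)$ be the capacity of the scalar Gaussian channel with inputs in $[-1,1]$ [16]. Product distributions show that $A(\lambda)$ is supermultiplicative in $d$. We may therefore define

$$a(\lambda)\triangleq\lim_{d\to\infty}\frac{\log A(\lambda)}d=\sup_d\frac{\log A(\lambda)}d,\qquad \rho(E)\triangleq\inf_{0<\lambda\le1}\frac{a(\lambda)+E}{\lambda},$$

and $E_c\triangleq\sup\{E\ge0:\rho(E)<a(1)+E\}$.

**Theorem 3 (Exponents at Fixed Noise)** *Fix $\sigma>0$. Then $E_c>0$, $\rho(0)=\mathsf C(\sigma)$ and $\rho(E)\ge\mathsf C(\sigma)+E$. Let $0\le E<E_c$ and $\eta=e^{-(E+o(1))d}\le\eta_0$, where $\eta_0>0$ is an absolute constant. As $d\to\infty$,*

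$$\frac1d\log n_{\rm cl}(\eta)\to\max\{\rho(E),2E\},\qquad \frac1d\log n_{\rm no}(\eta)\to\rho(E)+E.$$

*In particular, (1) holds for $0\le E<\min\{E_c,\mathsf C(\sigma)\}$.*

**Theorem 4 (Exponents at High Noise)** *Let $\Gamma\triangleq d/(2\sigma^2)$. Suppose that $d,\sigma\to\infty$ with $\log d=o(\Gamma)$. Fix $\beta>0$ and let $\eta=e^{-(\beta+o(1))\Gamma}$. Then*

$$\frac{\log n_{\rm cl}(\eta)}{\Gamma}\to\begin{cases}1+2\sqrt\beta,&\beta\le1,\\ 2+\beta,&1\le\beta\le2,\\ 2\beta,&\beta\ge2,\end{cases}\qquad \frac{\log n_{\rm no}(\eta)}{\Gamma}\to\begin{cases}(1+\sqrt\beta)^2,&\beta\le1,\\ 2+2\beta,&\beta\ge1.\end{cases}$$

Let $n_{\rm KL}(\eta)$ be the number of noisy samples needed for a density estimator $\hat q$ to satisfy $\sup_P\mathbb E D(q\|\hat q)\le\eta$.

**Corollary 1 (Density Estimation)** *In the settings of Theorem 3 (with $\eta\le\eta_0/2$) and Theorem 4, $n_{\rm KL}(\eta)$ has the same exponent as $n_{\rm no}(\eta)$.*

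We add four comments.

1) The noisy exponents are attained without knowledge of $\sigma$, while the lower bounds allow $\sigma$ to be known. Other candidate noise laws can be added to the dictionary, at a cost that enters only through $\log N$.

2) The factor $1/\eta$ has an intuitive explanation. In the hard instances for Theorem 3, a component dominates the mixture only on a region carrying about an $\eta$ fraction of its mass. Every clean draw identifies its component, whereas a noisy draw does so only when it lands in that region.

3) In these regimes, estimating the single number $h(q)$ from noisy samples has the same exponential cost as learning the whole density.

4) At fixed $\sigma$, the function $a$ is defined by a limit, and we do not determine the noisy exponent for $E\ge E_c$. The results concern sample size only. Computing $\hat h_{\mathsf{PR}}$ takes about $n^2N$ operations.

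## III. Proofs

### A. Auxiliary Bounds

We have $\mathbb E\ell^{-1}=1$. For $s>0$, convexity gives $q^{-s}\le\int\varphi_{x'}^{-s}\,dP(x')$. Also $\int\varphi_x^{1+s}\varphi_{x'}^{-s}=e^{s(1+s)\|x-x'\|^2/(2\sigma^2)}$. Hence $\mathbb E\ell^s\le e^{2s(1+s)\kappa}$. Using $s=2$ for the upper tail,

$$A_P(\lambda)\le2+\sum_{j=0}^{\lceil12\kappa\rceil}e^{\lambda(j+1)}\,\mathbb P(\ell\ge e^j). \tag{5}$$

These moment bounds also give $\mathbb E(\log\ell)^2\le C\kappa^2$. Since $\log q(T)=\log\varphi(Z)-\log\ell$, we obtain $\operatorname{Var}(\log q(T))\le C\kappa^2$.

For any density $m$ on $(\mathbb R^d)^n$, we have $\mathbb E|\log(q^{\otimes n}/m)|\le D(q^{\otimes n}\|m)+1$. Therefore

$$\mathbb E\Big|-\frac1n\log m(T^n)-h(q)\Big|\le\frac{D(q^{\otimes n}\|m)+1}{n}+\frac{C\kappa}{\sqrt n}. \tag{6}$$

Next, condition $P$ on a set $H$ of probability $p>0$, and denote the resulting quantities by $q_H$ and $\ell_H$. Since $q\ge pq_H$,

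$$\ell_H\ge p\,\ell,\qquad \mathbb E\big[\ell^\lambda\mathbb 1_{\{S\in H\}}\big]\le p^{1-\lambda}A(\lambda). \tag{7}$$

Finally, $h(q)-h(\varphi)\in[0,\kappa]$, so estimators can be clipped to an interval of length $\kappa$. Consider two priors on $\mathcal F$, and let $\mathbb M_0,\mathbb M_1$ be the induced laws of the data. In either sampling model,

$$2\mathcal R(n)\ge|\mathbb E_0h(q)-\mathbb E_1h(q)|-\kappa\,\mathsf{TV}(\mathbb M_0,\mathbb M_1). \tag{8}$$

### B. Proof of Theorem 1

Fix $M$, and write $\alpha=1/M$, $A_P=A_P(\lambda)$ and $\tilde q_t=\tilde q_{t,M}$. As in [12], the recursion telescopes. For every $x$,

$$\sum_{t=1}^n\log\Big(1-\alpha+\alpha\frac{\psi_x(T_t)}{q_t(T_t)}\Big)=\log\frac{\pi_{n+1}(\psi_x)}{\pi_1(\psi_x)}\le\log N. \tag{9}$$

Let $\theta=\alpha\ell/(1-\alpha+\alpha\ell)$, a function of $(x,y)$. Concavity of the logarithm gives

$$\log\Big(1-\alpha+\alpha\frac{\psi_x}{q_t}\Big)\ge\log(1-\alpha+\alpha\ell)+\theta\log\frac{\psi_x}{\varphi_x}+\theta\log\frac q{q_t}.$$

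We integrate the three terms against $dP(x)\,q(y)\,dy$. Note that $\int\ell\,dP=1$ for every $y$, and that $\iint\ell^{1+\lambda}\,dP\,q=A_P$.

For the first term, put $u=\alpha(\ell-1)\ge-1/2$. Then $u-\log(1+u)\le\alpha^{1+\lambda}(1+\ell^{1+\lambda})$, and $u$ integrates to zero. The integral of this term is thus at least $-2\alpha^{1+\lambda}A_P$.

The integral of the second term is at least $-2\alpha/n$, by (2) and $\theta\le2\alpha\ell$.

For the third term, write $\int\theta\,dP=\alpha(1-\delta(y))$. Jensen's inequality gives $0\le\delta\le1$. Moreover,

$$\delta\le\int\ell\,\frac{\alpha\ell}{1+\alpha\ell}\,dP,\qquad\text{so}\qquad\int q\,\delta\le\alpha^\lambda A_P.$$

Let $\bar q=\int\psi_x\,dP(x)$, so that $\tilde q_t\ge\bar q/(nN)$. Data processing for the convex function $u\log_+u$, together with (2), gives $\int q\log_+(q/\bar q)\le1/n$. Hence

$$\int q\,\delta\log(q/\tilde q_t)\le\alpha^\lambda A_P\log(nN)+1/n.$$

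Since $\log(q/q_t)\ge\log(q/\tilde q_t)-2/n$, the integral of the third term is at least

$$\alpha\big[D(q\|\tilde q_t)-\alpha^\lambda A_P\log(nN)-3/n\big].$$

Averaging (9) over $x\sim P$ and over the data now yields

$$\frac1n\sum_{t=1}^n\mathbb ED(q\|\tilde q_t)\le\frac{M\log N+5}{n}+\frac{A_P}{M^\lambda}\big(2+\log(nN)\big).$$

If $A_P\le n^\lambda$, take $M=\lceil(nA_P)^{1/(1+\lambda)}\rceil\in\{2,\dots,n\}$. Otherwise use the bound $D(q\|\tilde q_t)\le\log(nN)+1/n$. Mixing over $M$ adds at most $\log n$ to the total divergence. In both cases,

$$\frac1nD(q^{\otimes n}\|m)\le C\log(nN)\,(A_P/n^\lambda)^{1/(1+\lambda)}. \tag{10}$$

The last factor is at least $n^{-1/2}$, so (6) proves (3).

For (4), let $\hat q=\hat P_n*\varphi$. Then $h(q)-h(\hat q)=D(\hat q\|q)+\int(\hat q-q)\log q$. The last term is centered and has variance at most $C\kappa^2/n$. By symmetry of the samples and Jensen's inequality,

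$$\mathbb ED(\hat q\|q)\le\mathbb E\log\frac{\ell+n-1}{n}\le\frac{A_P}{\lambda n^\lambda}.\qquad\blacksquare$$

### C. A Lower Bound for Overlapping Components

**Lemma 1 (Weights with Matching Moments)** *Let $L\ge2$ be even and let $J$ be uniform on $\{0,\dots,L-1\}$. Set*

$$U=1-\cos\frac{2\pi J}{L},\qquad U'=1-\cos\frac{\pi(2J+1)}L.$$

*Both variables are symmetric about $1$, and their moments of order less than $L$ agree. The function*

$$g(b)\triangleq\mathbb E(b+U)\log(b+U)-\mathbb E(b+U')\log(b+U')$$

*is nonnegative for $b\ge0$, and is at least $1/(2L^3)$ for $0\le b\le L^{-2}$.*

*Proof:* Both sets of angles are invariant under a shift by $\pi$. Averaging over either set integrates trigonometric polynomials of degree less than $L$ exactly. This proves the first two claims.

Let $\mathsf T_L$ be the Chebyshev polynomial. The identity

$$\prod_{j=0}^{L-1}\big(z-\cos(\omega+2\pi j/L)\big)=2^{1-L}\big(\mathsf T_L(z)-\cos L\omega\big)$$

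computes $g'$. Also $g(\infty)=0$, because the means agree. Hence

$$g(b)=\frac1L\int_b^\infty\log\frac{\mathsf T_L(1+z)+1}{\mathsf T_L(1+z)-1}\,dz.$$

The integrand is positive. For $z\le2/L^2$ we have $\mathsf T_L(1+z)\le\cosh2<4$, so the integrand exceeds $1/2$. $\blacksquare$

**Lemma 2 (Risk Lower Bound)** *Let $P\in\mathcal F$, let $G$ be a Borel set, let $M\ge1$ be an integer and let $L\ge2$ be even. The bound*

$$\mathcal R(n)\ge\frac{\mathbb P(S\in G,\ \ell\ge16ML^2)}{64L^3}-\frac{\kappa M}{\sqrt{L!}} \tag{11}$$

*holds for $\mathcal R_{\rm cl}$ if $n\le M$. It holds for $\mathcal R_{\rm no}$ if $n\sup_{x\in G}A_P(\lambda|x)\le M^{1+\lambda}$ for some $\lambda\in(0,1]$.*

*Proof:* Put $w=1/(4M)$ and draw $x_1,\dots,x_M$ i.i.d. from $P$. Consider

$$\mu=\Big(1-w\sum_jV_j\Big)P+w\sum_jV_j\delta_{x_j}.$$

The weights $V_j$ are independent given the locations. If $x_j\notin G$, then $V_j=1$. Otherwise $V_j$ is distributed as $U$ under one prior and as $U'$ under the other. The coefficient of $P$ is at least $1/2$, so $\mu\in\mathcal F$.

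We pass between the priors by changing the law of one weight at a time. At step $j$, condition on all locations and all other weights, and suppose that $x_j\in G$. When $V_j=u$, the output density is

$$f_u=f_0+u\Delta,\qquad \Delta=w(\varphi_{x_j}-q).$$

*The entropies separate.* Where $\Delta>0$, affine terms cancel and

$$\mathbb Ef_U\log f_U-\mathbb Ef_{U'}\log f_{U'}=\Delta\,g(f_0/\Delta).$$

Where $\Delta<0$, symmetry about $1$ shows that the same difference equals $|\Delta|\,g(f_2/|\Delta|)$. It is therefore nonnegative at every point and at every step.

Now average over the conditioning variables. The value $f_0(y)$ is independent of $x_j$ and has mean $q(y)$. Thus $f_0(y)\le2q(y)$ with probability at least $1/2$. If also $\ell(x_j,y)\ge16ML^2$, then

$$\Delta\ge w\varphi_{x_j}/2\ge2L^2q,\qquad f_0/\Delta\le L^{-2}.$$

Apply Lemma 1, integrate over $y$ and sum over the $M$ steps. The mean entropies under the two priors differ by at least $\mathbb P(S\in G,\ell\ge16ML^2)/(32L^3)$.

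*The data laws are close.* Let $\chi=\int\Delta^2/f_1$. The likelihood ratios of $f_u^{\otimes n}$ and $f_v^{\otimes n}$ with respect to $f_1^{\otimes n}$ have inner product $(1+(u-1)(v-1)\chi)^n$. Hence the squared $L^2$ distance between the two averaged likelihood ratios is

$$\sum_{k\ge L}\binom nk\chi^k\big[\mathbb E(U-1)^k-\mathbb E(U'-1)^k\big]^2.$$

If $n\chi\le1$, this is at most $8/L!$, and the step costs at most $\sqrt{2/L!}$ in total variation.

For noisy samples, $f_1\ge q/2+w\varphi_{x_j}$ gives

$$\chi\le w\int\varphi_{x_j}\frac{2w\ell}{1+2w\ell}+2w^2\le(2w)^{1+\lambda}A_P(\lambda|x_j)\le\frac{A_P(\lambda|x_j)}{M^{1+\lambda}}.$$

For clean samples, the same calculation with $\delta_{x_j}$ and $P$ in place of $\varphi_{x_j}$ and $q$ gives $\chi\le w+2w^2\le1/M$. In both cases $n\chi\le1$. Summing over the steps and applying (8) proves (11). $\blacksquare$

### D. Proof of Theorem 2

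Write $A=A(\lambda)$ and choose $P$ with $A_P(\lambda)\ge A/2$. By (5), some $t\in[1,e^{13\kappa}]$ satisfies $t^\lambda\mathbb P(\ell\ge t)\ge cA/\kappa$. In particular, $\mathbb P(\ell\ge t)\ge e^{-13\kappa}$.

Split the values of $\mathbb P(\ell\ge t\mid S=x)$ into dyadic ranges, discarding those below $e^{-13\kappa}/2$. There are $O(\kappa)$ ranges. We obtain $\tau\in[ce^{-13\kappa},1]$ and a set $H$ of probability $p$ such that

$$\mathbb P(\ell\ge t\mid S=x)\ge\tau\ \text{ on }H,\qquad p\,\tau\, t^\lambda\ge cA/\kappa^2.$$

Let $P_H$ be the conditional law and put $t_1=pt$. By (7), $\mathbb P(\ell_H\ge t_1\mid S=x)\ge\tau$ on $H$. Since $p^\lambda\ge p$, we also have $\tau t_1^\lambda\ge cA/\kappa^2$. By Markov's inequality, the set $G=\{x:A_{P_H}(\lambda|x)\le2A\}$ has $P_H(G)\ge1/2$.

Apply Lemma 2 to $P_H$ with $L=2\lceil C_1\kappa\rceil$ and $M=\lfloor t_1/(16L^2)\rfloor$. Choose $C_1$ so that the last term of (11) is at most $\tau/(256L^3)$. For $C_0$ large, $t_1\ge cA/\kappa^2$ ensures $M\ge2$. Then $\tau\ge c\kappa^{-4}AM^{-\lambda}$, so the clean and noisy risks are at least $c\kappa^{-7}AM^{-\lambda}$ at, respectively,

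$$n_1=M,\qquad n_2=\lfloor M^{1+\lambda}/(2A)\rfloor.$$

Since $\tau\le1$, we have $M\ge M^\lambda\ge cA\kappa^{-4}$, which gives $n_2\ge2$ for $C_0$ large. Finally, $(A/n_2^\lambda)^{1/(1+\lambda)}\le2AM^{-\lambda}$ and $n_1,n_2\le M^2\le e^{26\kappa}$. $\blacksquare$

### E. Proof of Theorem 3

*Properties of $\rho$.* Write $\mathsf C=\mathsf C(\sigma)$. Jensen's inequality, applied to a capacity-achieving scalar input, gives $a(\lambda)\ge\lambda\mathsf C$. Thus $\rho(E)\ge\mathsf C+E$. For this input, $\ell$ is not constant, since $\mathbb E\ell^{-1}=1$ and $\mathbb E\log\ell>0$. Hence $a(1)>\mathsf C$.

The scalar capacity-achieving output $q_*$ satisfies $D(\varphi_x\|q_*)\le\mathsf C$ for $|x|\le1$ [16]. Let $Q=q_*^{\otimes d}$ and $\lambda\le1/2$. By Cauchy–Schwarz,

$$A_P(\lambda)^2\le\mathbb E\Big(\frac{\varphi_S(T)}{Q(T)}\Big)^{2\lambda}\,\mathbb E\Big(\frac{Q(T)}{q(T)}\Big)^{2\lambda}\le e^{d(2\lambda\mathsf C+O_\sigma(\lambda^2))}.$$

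Indeed, the second factor is at most $1$. The first factorizes given $S$, and each scalar log-likelihood ratio is $O_\sigma(1+|Z_k|)$. It follows that $a(\lambda)/\lambda\to\mathsf C$ as $\lambda\to0$. This proves $\rho(0)=\mathsf C$ and $E_c>0$.

*Upper bounds.* Insert $A(\lambda)\le e^{da(\lambda)}$ in Theorem 1 and optimize over $\lambda$.

*Lower bound for $E=0$.* We use the coding argument of [3]. For every $R<\mathsf C$, there are codes in $[-1,1]^d$ of size $k\ge e^{dR}$ with exponentially small maximal error probability [17]. By Fano's inequality, every $P$ on such a code satisfies $h(q)=h(\varphi)+H(P)+o(1)$. Estimating a discrete entropy within a sufficiently small absolute constant requires $\Omega(k/\log k)$ samples [13], [14]. Both exponents are therefore at least $\mathsf C$.

*The parametric bound.* Put masses $s$ and $1-s$ on two opposite vertices. The mutual information is concave in $s$ and converges to the binary entropy as $d/\sigma^2\to\infty$. Its slope on $(0,1/4]$ is therefore eventually at least $c$. Le Cam's two-point method, with $s=1/4$ and $s=1/4-c/\sqrt n$, gives

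$$\mathcal R_{\rm cl}(n)\ge c/\sqrt n. \tag{12}$$

*A large deviation bound.* Let $0<E<E_c$. Since $\rho(E)-E$ is nondecreasing, $\rho(E)<a(1)+E$. Define

$$p_d(R)=\sup_P\mathbb P(\ell\ge e^{dR}),\qquad F(R)=\inf_d\Big(-\frac1d\log p_d(R)\Big).$$

A two-point input with one sufficiently small mass shows that $p_1(R)>0$ for every $R$. Product inputs show that the infimum is a limit and that $F$ is midpoint convex. Being finite and nondecreasing, $F$ is convex and continuous. Also $F\ge0$ and $F(0)=0$. Markov's inequality and (5) give

$$a(\lambda)=\sup_R\,[\lambda R-F(R)],\qquad 0<\lambda\le1.$$

We claim that

$$F(R)<E\quad\text{whenever }R<\rho(E). \tag{13}$$

Otherwise $F(R_0)=E$ for some $R_0<\rho(E)$. Let $\lambda_0>0$ be a subgradient of $F$ at $R_0$. If $\lambda_0\le1$, then $a(\lambda_0)=\lambda_0R_0-E$. This gives $\rho(E)\le R_0$, a contradiction.

If $\lambda_0>1$, then $a(1)=R_1-F(R_1)$ for some $R_1\le R_0$. For every $\lambda\le1$,

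$$\frac{a(\lambda)+E}\lambda\ge R_1+\frac{E-F(R_1)}\lambda\ge a(1)+E.$$

This contradicts $\rho(E)<a(1)+E$ and proves (13).

*Lower bounds for $0<E<E_c$.* Write $\rho=\rho(E)$. The function $a$ is lower semicontinuous, so the infimum defining $\rho$ is attained at some $\lambda\in(0,1)$. Thus $\lambda\rho-a(\lambda)=E$.

Fix a small $\epsilon>0$. Put $R=\rho-\epsilon(1-\lambda)$, $M=\lceil e^{dR}\rceil$ and $L=2\lceil\kappa\rceil$. Apply (13) at a rate between $R$ and $\rho$. For some $E'<E$ and all large $d$, there is a $P$ with

$$\mathbb P(\ell\ge16ML^2)\ge e^{-dE'}.$$

Let $G=\{x:A_P(\lambda|x)\le e^{\epsilon d}A(\lambda)\}$ and $p=P(G^c)$. By (7), $pe^{\epsilon d}\le p^{1-\lambda}$, so $p\le e^{-\epsilon d/\lambda}$. A second application of (7) gives

$$\mathbb P(S\notin G,\ \ell\ge M)\le M^{-\lambda}A(\lambda)\,e^{-\epsilon d(1-\lambda)/\lambda}\le e^{-dE}.$$

Lemma 2 now bounds the risk below by $e^{-dE'-o(d)}>\eta$. It applies to $M$ clean samples, and to

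$$\Big\lfloor\frac{M^{1+\lambda}}{e^{\epsilon d}A(\lambda)}\Big\rfloor\ge e^{d(\rho+E-3\epsilon)}$$

noisy samples. Letting $\epsilon\to0$ and using (12) completes the proof. $\blacksquare$

### F. Proof of Theorem 4

Rescale so that the noise is standard Gaussian. The cube becomes $[-1/\sigma,1/\sigma]^d$, and its vertices have norm $r=\sqrt{2\Gamma}$. Set

$$K_x(y)=\frac{\varphi_x(y)}{\varphi(y)}=e^{x\cdot y-\|x\|^2/2},\qquad \Lambda=\int K_x\,dP(x).$$

A quantity is called *negligible* if it is $O(e^{-B\Gamma})$ for every fixed $B$.

**Lemma 3 (Information Density Moments)** *If $P$ is supported in the centered ball of radius $r$ and $0<\lambda<1$, then $A_P(\lambda)\le e^{\lambda(1+\lambda)r^2/2}/(1-\lambda)$.*

*Proof:* Completing the square gives

$$A_P(\lambda)\le e^{\lambda(1+\lambda)r^2/2}\ \mathbb E\,\Lambda\big((1+\lambda)S+Z\big)^{-\lambda}.$$

It suffices to show that $\mathbb P(\Lambda((1+\lambda)S+Z)\le v)\le v$ for all $v>0$.

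The set $H=\{\Lambda\le v\}$ is convex, and we may assume $p=\mathbb P(Z\in H)>0$. Marginals of log-concave functions are log-concave [18]. Hence $m_x(t)=\mathbb P(tx+Z\in H)$ is log-concave in $t$, and

$$m_x(1+\lambda)\le m_x(1)^{1+\lambda}p^{-\lambda}\le m_x(1)/p.$$

The claim follows because $\mathbb E\,m_S(1)=\int_H\Lambda\varphi\le vp$. $\blacksquare$

*Upper bounds.* Since $\kappa=e^{o(\Gamma)}$, Theorem 1 and Lemma 3 bound the noisy exponent by $(1+\lambda)(1+\beta/\lambda)$. They bound the clean exponent by $\max\{1+\lambda+\beta/\lambda,\,2\beta\}$. Let $\lambda\to\min\{1,\sqrt\beta\}$.

For the lower bounds, fix a small $\delta>0$. Lemma 2 is applied with $L=2\lceil\kappa\rceil$, which makes the last term of (11) negligible.

*Both models, $\beta\le1$.* Let $P$ be uniform on the vertices. Since $\cosh u\le e^{u^2/2}$, we have $\Lambda(y)\le\exp(\Gamma(\|y\|^2/d-1))$. As $r^2=o(d)$, Gaussian concentration shows that $\mathbb P(\Lambda(T)>e^{\delta\Gamma})$ is negligible. Also $\log K_S(T)\sim\mathcal N(\Gamma,2\Gamma)$. For $0<\lambda<\sqrt\beta$, it follows that

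$$\mathbb P\big(\ell\ge e^{(1+2\lambda-\delta)\Gamma}\big)\ge e^{-(\lambda^2+o(1))\Gamma}.$$

By symmetry, $A_P(\lambda|x)=A_P(\lambda)$ at every vertex. Apply Lemmas 2 and 3 with $M=\lceil e^{(1+2\lambda-2\delta)\Gamma}\rceil$. The risk exceeds $\eta$ with $M$ clean samples, and with $e^{((1+\lambda)^2-4\delta-o(1))\Gamma}$ noisy samples. Let $\delta\to0$ and $\lambda\to\sqrt\beta$.

*Clean samples, $\beta>1$.* For $\beta\ge2$, use (12). For $1<\beta\le2$, keep $P$ and $\Lambda$ as above and fix a vertex $x_0$. Consider the input $(1-\epsilon)\delta_{x_0}+\epsilon P$, where $\epsilon=e^{-s\Gamma}$ and $0<s<\beta-1$. Consider the event that $S$ is drawn from the component $P$ and

$$S\cdot x_0\le0,\qquad S\cdot Z\ge r^2,\qquad x_0\cdot Z\le0,\qquad \Lambda(T)\le e^{\delta\Gamma}.$$

When $S\cdot x_0\le0$, the Gaussians $S\cdot Z$ and $-x_0\cdot Z$ are nonnegatively correlated. The event therefore has probability at least $e^{-(1+s+o(1))\Gamma}$.

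On this event, $K_S(T)\ge e^{3\Gamma}$ and $K_{x_0}(T)\le e^{-\Gamma}$. The likelihood ratio of the mixed input thus satisfies $\ell\ge\frac12e^{(3+s-\delta)\Gamma}$. Lemma 2 gives a clean exponent of at least $3+s-2\delta$, which can be made arbitrarily close to $2+\beta$.

*Noisy samples, $\beta>1$.* Here we randomize amplitudes in place of weights. Fix $b\in(4,2+2\beta)$ and set

$$n=\lceil e^{b\Gamma}\rceil,\qquad w=n^{-1/2}e^{-(1/2+\delta)r^2},\qquad M=\lceil e^{-\delta r^2}/w\rceil.$$

Then

$$nw^2e^{r^2}=e^{-2\delta r^2},\qquad w\le e^{-(3/2+\delta)r^2},\qquad Mw\le2e^{-\delta r^2}. \tag{14}$$

Take $U,U'$ from Lemma 1, now with $L=2\lceil r^2/\sqrt{\log\sigma}\rceil=o(r^2)$. Let $\xi$ be an independent uniform vertex. The two priors are the laws of

$$(1-Mw)\delta_0+w\sum_{j=1}^M\delta_{x_j},$$

where the $x_j$ are i.i.d. copies of $(1-U)\xi$ or of $(1-U')\xi$, respectively. Let $\nu$ be the first of these location laws minus the second.

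We need two properties of $\nu$:

$$\iint e^{s\,x\cdot x'}d\nu(x)\,d\nu(x')\ \text{ is negligible for each fixed }s\ge0, \tag{15}$$

$$\int e^{\|x\|^2}d\nu(x)\ge e^{r^2-o(r^2)}. \tag{16}$$

For (15), let $\xi,\xi'$ be independent vertices. Hoeffding's inequality gives $\mathbb P(|\xi\cdot\xi'|>r^2/\sqrt\sigma)\le2e^{-\sigma r^2/2}$, so this event contributes negligibly. On its complement, the Taylor terms of degree less than $L$ cancel. The rest is at most $8(esr^2/(\sqrt\sigma L))^L$, which is negligible.

For (16), expand the powers of the cosine. This shows that $\mathbb E(1-U)^k-\mathbb E(1-U')^k$ is twice the probability that a $k$-step simple random walk ends at an odd multiple of $L$. All terms in the Taylor expansion of the integral are thus nonnegative. Keeping the term $k=2\lceil r^2\rceil$ and using Stirling's formula proves (16).

We again pass between the priors one index at a time. At step $j$, condition on the other locations. The output density is $B+w\varphi_x$, where $x=x_j$ and

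$$B=(1-Mw)\varphi+w\sum_{k\ne j}\varphi_{x_k}\ge\varphi/2.$$

This output is an equal mixture of $(1-2w)\varphi+2w\varphi_x$ and a density that does not depend on $x$. By data processing and Cauchy–Schwarz, the squared total variation at this step is at most

$$\sum_{k\ge1}\binom nk(4w^2)^k\iint(e^{x\cdot x'}-1)^k\,d\nu(x)\,d\nu(x').$$

Each fixed term is negligible by (14) and (15). The terms with $k\ge k_0$ sum to at most $8(4e^{-2\delta r^2})^{k_0}$. Since $k_0$ is arbitrary, the whole sum is negligible. So is the total variation accumulated over all $M$ steps.

It remains to compare entropies. For $u\ge0$,

$$\big|(1+u)\log(1+u)-u-u^2/2\big|\le u^{2+\delta}.$$

Taking $u=w\varphi_x/B$ and using $\varphi_x^2=e^{\|x\|^2}\varphi_{2x}\varphi$, we obtain

$$\int(B+w\varphi_x)\log(B+w\varphi_x)=\int B\log B+w\int\varphi_x(1+\log B)+\frac{w^2}2e^{\|x\|^2}\int\varphi_{2x}\frac\varphi B+\mathrm{Rem}.$$

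By (14),

$$|\mathrm{Rem}|\le4w^{2+\delta}e^{(2+\delta)(1+\delta)r^2/2}\le4w^2e^{r^2-\delta^2r^2/2}.$$

Integrate the expansion against $\nu$. The constant term vanishes. The linear term is negligible by Cauchy–Schwarz, using (15) with $s=1$ and $\|\log B\|_{L^2(\varphi)}\le Cd$.

For the quadratic term, we have $|\varphi/B-1|\le2Mw+2w\sum_{k\ne j}K_{x_k}$ and

$$\mathbb E\int\varphi_{2x}K_{x_k}=\mathbb E\,e^{2x\cdot x_k}\le e^{2r^2/\sigma^2}.$$

Hence $\mathbb E\int\varphi_{2x}\varphi/B=1+O(e^{-\delta r^2+o(r^2)})$, uniformly in $x$ and $j$.

By (16), every step changes the mean entropy in the same direction, by at least $w^2e^{r^2-o(r^2)}$. Inequality (8) gives

$$\mathcal R_{\rm no}(n)\ge Mw^2e^{r^2-o(r^2)}\ge e^{(1-b/2-4\delta-o(1))\Gamma}.$$

This exceeds $\eta$ when $\delta$ is small. Letting $b\to2+2\beta$ completes the proof. $\blacksquare$

### G. Proof of Corollary 1

Average the $n$ successive predictive densities of $m$. By convexity and the chain rule, this estimator has expected divergence at most $D(q^{\otimes n}\|m)/n$. Thus (10) gives the same upper exponents as (3).

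Conversely, given a density estimator $\hat q$, apply (6) to $\hat q^{\otimes n'}$ on $n'$ fresh samples. For $\eta\le1$, this yields

$$n_{\rm no}(2\eta)\le n_{\rm KL}(\eta)+C\kappa^2/\eta^2.$$

In both theorems, the exponent of $n_{\rm no}$ is strictly larger than that of $\kappa^2/\eta^2$. The lower bounds therefore pass to $n_{\rm KL}$. $\blacksquare$
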